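# When the Advantage of Novel Alternatives Reverses: First Impressions in Delta-Rule Learning with Logistic Choice

Claude

*Autonomous unpublished manuscript*

Running Head: The Reversal of the Novelty Advantage

## ABSTRACT

Adaptive sampling can make a new alternative look better than an identical older one. We prove that the same mechanism can later favor the older one. We study learners who choose logistically, start from one observed payoff, and give each later payoff a weight $0<b<1$. For normal payoffs, and a broad class with similar tails, the reversal is permanent: in every sufficiently late period, most learners rate the newer alternative lower, and it is less likely to be chosen. We also compute the lifetime difference in choices exactly. For normal payoffs and a long-established incumbent, the entrant loses at every choice sensitivity and against every set of competitors if and only if $b\le(3-\sqrt5)/2$. For uniform or finitely supported payoffs, in a continuous-time limit, the entrant is the less popular alternative at arbitrarily late ages for every $b<1$, and never for $b=1$.

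Keywords: Adaptive Sampling, Novelty, First Impressions, Hot Stove Effect, Fads.

## INTRODUCTION

What becomes of the appeal of a new thing once it is no longer new? Models of fashion and hype usually explain its decline through interactions among people (Acerbi, Ghirlanda, & Enquist, 2012; Hashemi, Gallay, & Hongler, 2018). Le Mens, Kareev, and Avrahami (2016) offered an account that needs only one learner. People avoid alternatives that disappointed them, so their negative errors go uncorrected (Denrell & March, 2001; Denrell, 2005). An entrant has not yet suffered this *hot stove effect*, and so it looks better than an identical incumbent.

Le Mens et al. proved this at the moment of entry, for learners who remember only the last payoff. They also simulated learners who average their payoffs, and found an advantage that shrinks over time. They suggested that trends end when still newer items displace them.

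Later theory has mainly addressed the bias of an estimate relative to the truth. There are general conditions for a negative bias in sample means (Nie, Tian, Taylor, & Zou, 2018; Shin, Ramdas, & Rinaldo, 2019), two-period results for weighted averages and Bayesian learners (Denrell, 2024), and sharp asymptotics for standard bandit algorithms (Wang, Chen, & Lu, 2026). These results do not say which of two identical alternatives of different ages is favored once both are being sampled.

In this paper, we show that the advantage can change sign without any further entrant. Adaptive sampling preserves negative errors, and the errors of a learner who averages are largest at the start. The entrant must therefore pass through a stage in which the hot stove effect is unusually strong, and the incumbent is further through that stage. Last-payoff learners have no such stage, because their later estimates are as noisy as their first.

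We first prove a permanent reversal for payoffs with normal-like tails. We then calculate the entrant's total gain or loss in choices. Finally, we treat bounded payoffs in a continuous-time limit. To our knowledge, none of these reversals has been established before.

## THE QUALITY ESTIMATION MODEL – LONG-RUN EVALUATIONS

We use the learning and choice rules simulated by Le Mens et al. (2016). Alternatives $1,\dots,K$, with $K\ge2$, are available from period 1. Alt. $N$ enters at the start of period $\tau\ge2$ and has the same payoff distribution as Alt. 1. We call these two the *twins* and the others the *competitors*.

### Model [METHODS]

*Payoff Distributions*

All draws are independent. Let $X_k$ denote a payoff of Alt. $k$, and $X$ a payoff of a twin. Theorems 1 and 2 use the following assumption.

**(A)** $X$ has a density. Each competitor's payoff has a density or is constant. For some $\beta>1$ and $c,C>0$, we have $P[|X_k|>x]\le Ce^{-cx^\beta}$ for all $k$ and $x>0$.

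*Initial Quality Estimates*

$Q_{k,t}$ is the estimate for Alt. $k$ at the start of period $t$. Its initial value, the *first impression*, is one draw from the payoff distribution.

*Estimate Updating*

Fix $0<b<1$ and write $a=1-b$. When an alternative with estimate $q$ is chosen and pays $x$, its estimate becomes $aq+bx$. The other estimates do not change.

*Sampling Rule*

Fix $s>0$. Alt. $k$ is chosen with probability
$$\pi_{k,t}=\frac{e^{sQ_{k,t}}}{W_t},\qquad W_t=\sum_{j\text{ available}}e^{sQ_{j,t}}.$$

### Main Formal Result [RESULTS]

The first theorem needs a condition on the twins' lower tail, with the same $\beta$ as in (A).

**(B)** For some $\kappa>0$, $\log P[X<-x]\sim-\kappa x^\beta$ as $x\to\infty$.

Normal payoffs qualify, with $\beta=2$. So does any bounded payoff, however skewed, plus an arbitrarily small independent normal noise.

**Theorem 1:** *Assume (A) and (B). For every $K\ge2$, $\tau\ge2$, $s>0$ and $0<b<1$, we have $E[Q_{N,\tau}]>E[Q_{1,\tau}]$. But for all sufficiently large $t$,*
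$$P[Q_{N,t}>Q_{1,t}]<P[Q_{N,t}<Q_{1,t}],\qquad E[Q_{N,t}]<E[Q_{1,t}],\qquad E[\pi_{N,t}]<E[\pi_{1,t}].$$
*In each of these three inequalities, the gap is $\exp\{-(\kappa+o(1))(s^{-1}\log t)^\beta\}$.*

**Proof:** See the Supplemental Material.

### Discussion

A head start of a single period is enough for the incumbent to be favored from some date onward. This holds however close $b$ is to 1.

The longest-lasting asymmetry comes from learners whose first impression of a twin was so poor that they have never tried it. The incumbent has had more opportunities to be tried despite such an impression. Poor estimates also arise after trial, but averaging makes the extreme ones much rarer.

The gaps in Theorem 1 tend to zero, so the theorem does not tell us whether the later losses outweigh the early gains. We turn to this question next.

## THE QUALITY ESTIMATION MODEL – LIFETIME CHOICES

### Model [METHODS]

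Define the entrant's *lifetime balance* as
$$D(\tau)=\sum_{t\ge\tau}E[\pi_{N,t}-\pi_{1,t}].$$
Only periods in which both twins are available are counted. Let
$$m(\theta)=E[e^{-\theta X}],\qquad M(\theta)=\prod_{j\ge0}m(ba^j\theta),\qquad \theta_n=sa^n .$$
$M$ is the Laplace transform of $\nu$, the limiting law of a twin's estimate if it is sampled in every period. Define $M_k$ and $\nu_k$ likewise for Alt. $k$. Put
$$\rho=\frac{1/M(s)}{\sum_{k=1}^K1/M_k(s)},$$
which is Alt. 1's long-run share of choices before entry.

### Main Formal Result [RESULTS]

**Theorem 2:** *Assume (A). The series defining $D(\tau)$ converges, and*
$$D(\tau)=\sum_{n\ge0}\frac{E[e^{-\theta_nQ_{1,\tau}}]-m(\theta_n)}{M(\theta_n)}.\tag{1}$$
*As $\tau\to\infty$, it tends to*
$$D=(1-\rho)\sum_{n\ge0}\left[\frac{M(s+\theta_n)}{M(s)M(\theta_n)}-1\right]-\sum_{n\ge0}\left[\frac{m(\theta_n)}{M(\theta_n)}-1\right].\tag{2}$$

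*(a) For fixed payoff distributions and $s$, $D\to-\infty$ as $b\to0$. More precisely,*
$$bD\to-\int_0^s\frac{E[e^{-\theta(X-EX)}]-1}{\theta}\,d\theta<0 .$$

*(b) If $X$ is normal with variance $\sigma^2$, and $\gamma=s^2\sigma^2/(1+a)$, then*
$$D=\sum_{j\ge1}\frac{\gamma^j}{j!}\,\frac{(1-\rho)b^j(1+a^j)-a^j}{1-a^{2j}}.\tag{3}$$
*This is negative for every $s>0$ and every set of competitors satisfying (A) if and only if $b\le(3-\sqrt5)/2\approx0.382$.*

**Proof:** See the Supplemental Material.

### Discussion

Equation (2) separates two forces. The first sum is the entrant's gain from the incumbent's accumulated negative bias. The second is the cost of being judged on a first impression.

The cost can be large. Take $K=2$, three identical normal alternatives and $b=1/4$. Then $D\approx-6.3$ choices when $s\sigma=2$, and $D\approx-54.5$ when $s\sigma=3$. The loss grows without bound in $s\sigma$. Theorem 2 does not require (B), so (1), (2) and part (a) also cover the uniform payoffs used by Le Mens et al. (2016).

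## THE QUALITY ESTIMATION MODEL – BOUNDED PAYOFFS

The proof of Theorem 1 relies on extremely poor first impressions, and Theorem 2(a) relies on slow learning. We now show that a reversal needs neither.

### Model [METHODS]

Let $X$ be bounded. Consider an alternative that is sampled in continuous time at rate $e^{sQ(t)}$, where $Q(t)$ is its estimate at age $t$. First impressions and updating are as before. Its *popularity* at age $t$ is
$$u(t)=E[e^{sQ(t)}].$$

This is the limit of our model when the twins take a small share of choices. To see this, let $K=2$, let Alt. 2 pay the constant $s^{-1}\log n$, and put $\tau=\lceil dn\rceil$. The one-period transition operator is $I+\mathcal L/n+O(n^{-2})$, where $\mathcal L$ is the bounded generator of independent copies of the continuous-time process. In period $\tau+\lceil tn\rceil$, the choice probabilities of Alt. $N$ and Alt. 1 are therefore asymptotic to $u(t)/n$ and $u(t+d)/n$.

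### Main Formal Result [RESULTS]

**Theorem 3:** *Let $X$ be bounded and nonconstant, and let $x_0$ be the minimum of its support. Suppose that either $P[X=x_0]>0$, or $P[X\le x_0+x]/x$ stays between two positive constants as $x\downarrow0$. For every $s>0$, $0<b<1$ and age difference $d>0$, we have $u(0)>u(d)$, but*
$$u(t)<u(t+d)\quad\text{for arbitrarily large }t.$$

**Proof:** See the Supplemental Material.

### Discussion

The theorem covers all uniform distributions and all nonconstant distributions with finitely many outcomes. The restriction $b<1$ is exact. When $b=1$, the sampling times form a renewal process whose gaps are mixtures of exponentials. Its renewal function is concave (Brown, 1980), so $u$ never increases.

A short calculation indicates how deep the trough is. Let $EX=0$ and $\operatorname{Var}X=\sigma^2$. At fixed age, as $s\to0$,
$$\tfrac{d}{dt}E[Q]=-bE[Q]-bsE[Q^2]+O(s^2),\qquad \tfrac{d}{dt}E[Q^2]=b^2\sigma^2-(1-a^2)E[Q^2]+O(s).$$
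Solving these equations gives
$$E[Q(t)]=-s\sigma^2\left[\frac b{1+a}+e^{-bt}-\frac2{1+a}e^{-(1-a^2)t}\right]+O(s^2).$$
The leading term reaches its minimum at age $(\log2)/(ab)$. There, the entrant's disadvantage relative to a long-established twin is $(a/b)2^{-1/a}$ times its initial advantage. This ratio is about 1.19 for $b=1/4$, 0.25 for $b=1/2$ and 0.02 for $b=3/4$.

## GENERAL DISCUSSION AND CONCLUSION

Under the conditions of our theorems, a single sampling mechanism produces both an early advantage and a later disadvantage. Imitation, boredom and a succession of new rivals are not needed. A successful launch can thus be misleading: an entrant that is rated higher on arrival may be chosen far less often over its lifetime.

These results agree with the evidence of Le Mens et al. (2016), which concerns evaluations soon after entry. They reported an estimate of $b=0.74$, at which the first-order trough is very shallow. The reversal should be easier to detect in longer tasks that encourage averaging.

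The mechanism depends on the first observation serving as the initial estimate. Shteingart, Neiman, and Loewenstein (2013) found support for this assumption in repeated choices, and showed that first outcomes have lasting effects. Our analysis derives its consequences for competition between alternatives of different ages.

For bounded payoffs we have proved less than for normal payoffs. Theorem 3 concerns popularity in the continuous-time limit, and it does not assert that the reversal is permanent. Whether the inequalities of Theorem 1 hold for bounded payoffs remains open.

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 1

Constants $c,C>0$ may change from line to line. Draw each alternative's payoffs in advance, and let $Q_k(n)$ be its estimate after $n$ samples.

We use Rubin's clock construction (see Davis, 1990). After its $n$th sample, Alt. $k$ waits a time $\mathcal E_{k,n}e^{-sQ_k(n)}$ until its clock rings and it is sampled again. The $\mathcal E_{k,n}$ are independent unit exponentials. Alt. $N$'s clock starts at ring number $\tau-1$. By memorylessness, the order of the rings follows the logistic rule. Given the sequence of states, the gaps between rings are independent exponentials with rates $W_t$.

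The first lemma adapts the monotonicity argument of Nie et al. (2018) and Shin et al. (2019). It gives the inequalities at entry in Theorems 1 and 3.

**Lemma 4:** *Let $n$ count the samples of Alt. 1 before period $\tau$, or, for bounded $X$, before a fixed clock time $d>0$. For $\varphi(x)=x$ or $\varphi(x)=e^{sx}$, we have $E[\varphi(Q_1(n))]<E[\varphi(X)]$.*

**Proof:** Let $A_j$ be the estimate obtained after $j$ samples when every draw $x$ is replaced by $\varphi(x)$. By convexity, $\varphi(Q_1(j))\le A_j$. Also, $EA_j=E\varphi(X)$. The event $\{n\le j\}$ is independent of payoff $j+1$, so telescoping gives
$$E\varphi(X)-EA_{\min(n,J)}=b\sum_{j=0}^{J-1}E\big[1_{\{n\le j\}}(E\varphi(X)-A_j)\big].$$
Raising any draw of Alt. 1 speeds up its clock. Both factors in each term are therefore nonincreasing in these draws, and the term is nonnegative by Harris's correlation inequality. The term $j=0$ is positive, because $P[n=0\mid Q_1(0)]$ is strictly decreasing in $Q_1(0)$. Let $J\to\infty$. *QED.*

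Next, fix $\theta>s$. For a possibly empty set $J$ of available alternatives, define
$$V_J(q)=\sum_{k\in J}e^{-\theta q_k}+\sum_kq_k^+,\qquad B_{J,R}=\{q:\ q_k\le R\text{ for all }k,\ q_k\ge-R\text{ for }k\in J\}.$$
The *drift* of a function is its expected change over one period. An alternative with a constant payoff always has that constant as its estimate.

**Lemma 5:** *Assume (A).*

*(a) The drift of $V_J$ is bounded above. Its supremum outside $B_{J,R}$ tends to $-\infty$ as $R\to\infty$.*

*(b) There are laws $\omega_k$, with $\omega_1=\omega_N$, that have the following property. For $J\neq\emptyset$, any $R$ and every large $n$, there is $\varepsilon>0$ such that the $n$-period transition law from any $q\in B_{J,R}$ dominates $\varepsilon\bigotimes_{k\in J}\omega_k\otimes\bigotimes_{k\notin J}\delta_{q_k}$.*

**Proof:** (a) Sampling Alt. $k$ changes $e^{-\theta q_k}$ in expectation by $Ce^{-a\theta q_k}-e^{-\theta q_k}$, and changes $q_k^+$ by at most $C-bq_k^+$. Both are bounded above. The highest estimate is chosen with probability at least $1/(K+1)$, so the drift tends to $-\infty$ as that estimate grows. If instead all estimates are at most a fixed $R_1$, a very negative $q_k$ with $k\in J$ contributes at most $-c(R_1)e^{(s-\theta)q_k}$. This also tends to $-\infty$.

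(b) For a constant payoff, take $\omega_k$ to be the point mass. Otherwise, take a nonzero, bounded, compactly supported part of the density. The convolution of two such functions is continuous. Hence the corresponding part of the law of $abX_k+bX_k'$ dominates a multiple of Lebesgue measure on an interval $I$.

Fix a support point $x_k$. Sample Alt. $k$ many times, requiring all but the last two payoffs to lie close to $x_k$. The estimate before the last two samples is then within $|I|/4$ of $x_k$. So the final law dominates a multiple of the uniform law $\omega_k$ on the middle half of $I+a^2x_k$. Do this for each $k\in J$. All payoffs used are bounded, so the probability of the prescribed choices is bounded below on $B_{J,R}$. *QED.*

**Corollary 6:** *Let $H\ge1$.*

*(a) For $J=\{1,N\}$, there is a randomized stopping time $T$ such that, given $T$, the law of the state at $T$ is invariant under exchange of the twins.*

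*(b) For $J$ equal to all available alternatives, two copies of the process can be coupled to agree from some time $T$ onward.*

*In both cases, uniformly in the starting states,*
$$P[T>h,\text{ and }V_J\le H\text{ in each copy throughout the first }h\text{ periods}]\le Ce^{-ch/H}.$$

**Proof:** Choose $R$ so that the drift is at most $-1$ outside $B_{J,R}$. The expected time to reach this set is then at most $V_J$. For two independent copies, use the sum of their $V_J$ and enlarge $R$ to obtain the same bound for $B_{J,R}\times B_{J,R}$.

Divide time into blocks of length $\lceil4H\rceil+n$. If $V_J\le H$ at the start of a block, the set is reached within $\lceil4H\rceil$ periods with probability at least $1/2$. At that visit, use the component in Lemma 5(b) with probability $\varepsilon$, taking a common endpoint in case (b). Let $T$ be the end of the first successful attempt. Each such block succeeds with conditional probability at least $\varepsilon/2$. *QED.*

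We can now prove the three late inequalities. Put
$$L=\log t,\qquad p=\exp\{-\kappa(L/s)^\beta\}.$$
Call a quantity *negligible* if it is $O(p^{1+c})$ for some $c>0$. Every fixed power of $t$ is $p^{o(1)}$. By (A), outside an event of negligible probability, all estimates up to period $t$ lie in $[-L^2,L^2]$.

Let $\Phi$ be any one of the following functions of the state:
$$\operatorname{sign}(q_N-q_1),\qquad \frac{q_N-q_1}{2L^2}\text{ truncated to }[-1,1],\qquad \pi_N-\pi_1 .$$
Each is bounded by 1 in absolute value and changes sign when the twins are exchanged. By (A), truncation has a negligible effect on the expectation. Writing $\Phi_t$ for the value in period $t$, we need to show that $E\Phi_t=-p^{1+o(1)}$.

**Step 1: Learners who have tried both twins contribute negligibly.** Let $\beta'=\beta/(\beta-1)$, and define $C_0$ by $C_0z^{\beta'}=\sup_{x\ge0}(zx-\kappa x^\beta)$. By (B), $\log m(z)\le(C_0+o(1))z^{\beta'}$ as $z\to\infty$. For $n\ge1$, Jensen's inequality applied to $Q_1(n-1)$ gives
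$$E[e^{-zQ_1(n)}]\le m(az)m(bz).$$
Chernoff's bound then yields, uniformly in $n\ge1$,
$$P[Q_1(n)<-x]\le e^{-(\kappa'+o(1))x^\beta},\qquad \kappa'=\kappa(a^{\beta'}+b^{\beta'})^{1-\beta}>\kappa .$$
This strict inequality is where $b<1$ is essential.

By a union bound, there is $\delta\in(0,1)$ such that, outside a negligible event, both twins satisfy $Q_k(n)\ge-(1-\delta)L/s$ for $1\le n\le t$. Set
$$\theta=(1+\delta)s,\qquad h=\lceil t^{1-\delta^2/2}\rceil,\qquad r=t-h.$$
If both twins have been sampled before period $r$, then $V_{\{1,N\}}\le Ct^{1-\delta^2}$ throughout $[r,t]$, outside a negligible event. Start Corollary 6(a) in period $r$. The stopping time occurs by period $t$, except with negligible probability. After it, the twins are exchangeable and $\Phi$ has mean zero.

**Step 2: An untried twin had a very poor first impression.** Define $x_t$ by $e^{sx_t}=L^{2\beta+2}/t$. By (B), $P[X\le x_t]=p^{1+o(1)}$.

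Apply Lemma 5(a) with $J=\emptyset$. While all estimates are at most $L^2$, each block of $CL^2$ periods contains a visit to $B_{\emptyset,R}$ with conditional probability at least $1/2$. At such a visit, an untried twin whose first impression exceeds $x_t$ is chosen with probability at least $ce^{sx_t}$. The probability that it stays untried until $r$ is thus at most $e^{-cL^{2\beta}}$ plus a negligible term, which is negligible. The probability that both twins stay untried is negligible too, since $P[X\le x_t]^2=p^{2+o(1)}$.

**Step 3: The incumbent is less likely to stay untried.** Let $Y$ be the process with Alt. 1 deleted, and $Y'$ the process with Alt. $N$ deleted. From period $\tau$ on, they follow the same transition rule on $K$ alternatives. In the rest of this proof, $W_j$ and $W'_j$ denote their total weights. For a first impression $x$, put $w=e^{sx}$ and
$$S=\prod_{j=1}^{r-1}\frac{W_j}{W_j+w},\qquad S'=\prod_{j=\tau}^{r-1}\frac{W'_j}{W'_j+w}.$$
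Weighting the law of $Y$ by $S$ gives the law of the other alternatives on the event that Alt. 1 stays untried. The same holds for $Y'$, $S'$ and Alt. $N$.

Let $g(x,y)$ be the expectation of $\Phi$ after $h$ periods, starting with $q_N=x$ and the other estimates equal to $y$. Let $F$ be the law of $X$. Steps 1 and 2 and antisymmetry give
$$E\Phi_t=\int_{x\le x_t}E\big[S'g(x,Y'_r)-Sg(x,Y_r)\big]\,F(dx)+\text{negligible}.\tag{4}$$

Build $Y$ and $Y'$ from the same payoffs and clocks. Their only difference is that the remaining twin's clock starts later in $Y$. So ring number $r-1$ occurs no earlier in $Y$ than in $Y'$. Taking Laplace transforms of these two times at $w$, and using $\tau\ge2$, we obtain
$$ES\le E\prod_{j=1}^{r-1}\frac{W'_j}{W'_j+w}\le E\left[S'\frac{W'_1}{W'_1+w}\right].\tag{5}$$

**Step 4: This difference determines the sign.** All bounds in this step are uniform in $x\le x_t$. Put $\eta=\delta^2/40$ and $\mathcal B=\{y:\max_k|y_k|\le\eta L/s\}$.

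Estimates are weighted averages of draws. By (A), each of $Y$ and $Y'$ therefore stays in $\mathcal B$ for $t$ periods, except with probability $O(p^c)$. The same is true from any starting state in $\mathcal B$. In this box, total weights lie between $t^{-\eta}$ and $Kt^\eta$, and $V_J\le Ct^{2\eta}$.

Equations (4) and (5) depend only on the separate laws of $Y$ and $Y'$. We may thus couple them anew from period $\tau$, using Corollary 6(b). Except with probability $O(p^c)$, they stay in $\mathcal B$ and agree after period $\tau+t^{3\eta}$. On this event, only $O(t^{3\eta})$ factors of $S$ and $S'$ differ, and each is $1-O(wt^\eta)$. Hence
$$Y_r=Y'_r,\qquad |S'-S|\le Ct^{4\eta}wS'.\tag{6}$$
From (5) we also have
$$E[S'-S]\ge ct^{-\eta}wES'-O(p^c).\tag{7}$$

Now let $y\in\mathcal B$. In the definition of $g(x,y)$, Alt. $N$ is sampled during the $h$ periods with probability at most $hwt^\eta+O(p^c)=O(t^{-18\eta})$. If we forbid sampling it, Corollary 6(b) shows that the resulting expectation varies by only $O(p^c)$ over $y\in\mathcal B$. Moreover, $\Phi(x,y)\le-ct^{-2\eta}$ on $\mathcal B$ for each of our three functions. So there is a function $\bar g$ such that, for large $t$ and all $y\in\mathcal B$,
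$$g(x,y)=\bar g(x)+O(t^{-18\eta}),\qquad -1\le\bar g(x)\le-t^{-3\eta}.$$
By (6) and (7), the integrand in (4) equals
$$\bar g(x)E[S'-S]+O(t^{-14\eta}wES')+O(p^c)\le-t^{-5\eta}wES'+O(p^c).$$
The last error becomes negligible when integrated over $x\le x_t$. Therefore
$$E\Phi_t\le-t^{-5\eta}\int_{x\le x_t}wES'\,F(dx)+\text{negligible}.\tag{8}$$

**Step 5: The main term is not negligible.** Fix $\varepsilon>0$. By (B), the set of $x$ with $t^{-1-2\varepsilon}\le w\le t^{-1-\varepsilon}$ has probability $p^{(1+\varepsilon)^\beta+o(1)}$. With probability tending to 1, all $W'_j$ with $j<r$ are at least $t^{-\varepsilon}$. In that case $S'\ge e^{-1}$ for these $x$.

Since $\varepsilon$ is arbitrary, the integral in (8) is at least $p^{1+o(1)}$. Hence $E\Phi_t\le-p^{1+o(1)}$. Finally, (4) gives $|E\Phi_t|\le p^{1+o(1)}$. *QED.*

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 2

Invariant laws of the following kind are familiar in this literature (Denrell, 2005; Denrell & Le Mens, 2007). We also need convergence for unbounded functions.

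**Lemma 7:** *Assume (A), and let $f(q)=\exp(s\max_k|q_k|)$. For the process without Alt. $N$, and for the process after its entry, the expectation of any function bounded in absolute value by $Cf$ converges to its mean under*
$$\Pi(dq)\propto\Big(\sum_ke^{sq_k}\Big)\prod_ke^{-sq_k}\nu_k(dq_k).$$

**Proof:** The part of $\Pi$ on which Alt. $k$ is chosen is proportional to $\nu_k\otimes\bigotimes_{j\ne k}e^{-sq_j}\nu_j$. Updating Alt. $k$ preserves this measure, so $\Pi$ is invariant.

The drift of $U=\sum_k(e^{3sq_k}+e^{-3sq_k})$ is at most $C-\frac12\sum_k\pi_ke^{3s|q_k|}$. Put $z=\max_k|q_k|$. If $\max_kq_k\ge z/3$, the highest estimate contributes at least $e^{sz}/(K+1)$ to this sum. Otherwise, the lowest estimate is $-z$ and has choice probability at least $e^{-4sz/3}/(K+1)$, so it contributes at least as much. The drift is thus at most $C-cf$.

By Lemma 5, the chain is irreducible and aperiodic, and bounded sets are small. Under these conditions and this drift bound, the $f$-norm ergodic theorem gives the stated convergence from every starting state (Meyn & Tweedie, 2009, Theorem 14.0.1). Our random starting states have $EU<\infty$. They are covered by adding one transient state that jumps to the starting law. *QED.*

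Write $P\varphi(q)=E\varphi(aq+bX)$ and $e_\theta(q)=e^{-\theta q}/M(\theta)$. Since $M(\theta)=m(b\theta)M(a\theta)$, we have $Pe_\theta=e_{a\theta}$. Define
$$H=\sum_{n\ge0}(e_{\theta_n}-1).$$
The $n$th term is bounded in absolute value by $Ca^ne^{s|q|}$, and telescoping gives $PH-H=1-e_s$. For either twin, the drift of $H(q_k)$ is therefore
$$\pi_k\big(1-e_s(q_k)\big)=\pi_k-\frac1{M(s)W}.$$
The last term is the same for both twins. Subtracting and summing gives
$$\sum_{t=\tau}^{T-1}E[\pi_{N,t}-\pi_{1,t}]=E[H(Q_{N,T})-H(Q_{1,T})]-EH(X)+EH(Q_{1,\tau}).$$
By Lemma 7 and the symmetry of $\Pi$, the first term on the right tends to zero. This proves (1).

Before entry, the marginal law of $q_1$ under $\Pi$ is $\rho\nu+(1-\rho)e_s\nu$. Applying Lemma 7 to $H(q_1)$ proves (2).

**Part (a).** The ratios in (2) do not change when $X$ is shifted, so compute them with $EX=0$. On $[0,2s]$, we have $0\le(\log M)''\le Cb^2\sum_ja^{2j}\le Cb$. The $n$th term of the first sum is thus $O(b\theta_n)$, and that sum is $O(1)$. Likewise, the second sum is $\sum_n(m(\theta_n)-1)+O(1)$. Since $\theta_n-\theta_{n+1}=b\theta_n$, multiplying by $b$ gives a Riemann sum for the stated integral.

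**Part (b).** Here $\nu$ is normal with variance $b\sigma^2/(1+a)$. The two ratios in (2) are $\exp(\gamma ba^n)$ and $\exp(\gamma a^{2n+1})$. Expanding the exponentials and summing over $n$ gives (3).

The condition $b\le(3-\sqrt5)/2$ is equivalent to $b(1+a)\le a$. It implies $b^j(1+a^j)\le b^j(1+a)^j\le a^j$. Since $\rho>0$, every term of (3) is then negative.

If instead $b(1+a)>a$, take all $K$ alternatives identical, so that $\rho=1/K$. For large $K$, the coefficient of $\gamma$ is positive. Then $D>0$ for small $s$. *QED.*

## SUPPLEMENTAL MATERIAL: PROOF OF THEOREM 3

By rescaling payoffs, $s$ and time, assume that $X\in[0,1]$ and $x_0=0$. We will show that the continued Laplace transform of $u$ tends to $-\infty$ at its first positive singularity.

With $P$ as in the previous proof, put
$$G(q)=\frac1{1-\lambda e^{-sq}},\qquad B\varphi=P(G\varphi),\qquad h=(I-B)^{-1}1,\qquad Z(\lambda)=E[G(X)h(X)].$$
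$G(q)$ is the moment generating function, at $\lambda$, of the waiting time at estimate $q$. If $T_n$ is the time of the $n$th sample, then for $\lambda<0$,
$$\int_0^\infty e^{\lambda t}u(t)\,dt=\sum_{n\ge1}Ee^{\lambda T_n}=\sum_{n\ge0}E[G(X)B^n1(X)]=Z(\lambda).\tag{9}$$

Given $|\lambda|<1$, choose $\varepsilon>0$ with $|\lambda|e^{s\varepsilon}<1$. Let $\Omega$ be the closed complex disc with diameter $[-\varepsilon,1+\varepsilon]$. We let $B$ act on the functions that are continuous on $\Omega$ and analytic inside it. Each map $q\mapsto aq+bx$ sends $\Omega$ into the smaller disc $\Omega'$ with diameter $[-a\varepsilon,1+a\varepsilon]$. Hence $B$ is compact. Since $B$ enlarges the domain of analyticity, its nonzero spectrum does not depend on $\varepsilon$. By the analytic Fredholm theorem, $h$ and $Z$ are meromorphic in $|\lambda|<1$.

Call a function of one or two variables *completely monotone* (CM) if it is the Laplace transform of a positive measure on $[0,\infty)$ or $[0,\infty)^2$, convergent for arguments above $-\varepsilon$. Products and locally uniform limits of CM functions are CM. Write
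$$(\varphi\wedge\chi)(x,y)=\varphi(x)\chi(y)-\varphi(y)\chi(x).$$
The use of such products to study a second eigenfunction goes back to Gantmacher and Krein (2002). We use the cone
$$\mathcal C=\{(x-y)R(x,y):R\text{ is symmetric and CM}\}.$$

**Lemma 8:** *If $\chi$ is CM, then $1\wedge\chi\in\mathcal C$. For $0\le\lambda<1$, $B$ preserves CM functions and $B\otimes B$ preserves $\mathcal C$.*

**Proof:** For $\theta\le\theta'$, let $E^\pm_{\theta,\theta'}=e^{-\theta x-\theta'y}\pm e^{-\theta'x-\theta y}$. Then
$$E^-_{\theta,\theta'}=(x-y)\int_\theta^{\theta'}e^{-zx-(\theta+\theta'-z)y}\,dz\in\mathcal C.$$
Taking $\theta=0$ proves the first claim.

The function $G=\sum_j\lambda^je^{-jsq}$ is CM, and $Pe^{-\theta q}=m(b\theta)e^{-a\theta q}$. It remains to check $P\otimes P$ on the generators of $\mathcal C$. Let $\bar x(\theta)=-m'(\theta)/m(\theta)$, which is decreasing because $m$ is log-convex. Direct calculation gives
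$$(P\otimes P)\big[(x-y)E^+_{\theta,\theta'}\big]=m(b\theta)m(b\theta')\Big[a(x-y)E^+_{a\theta,a\theta'}+b\big(\bar x(b\theta)-\bar x(b\theta')\big)E^-_{a\theta,a\theta'}\Big].\tag{10}$$
Both terms belong to $\mathcal C$. *QED.*

Suppose that a compact operator has positive spectral radius and preserves a closed cone with dense span. Then the spectral radius is an eigenvalue with an eigenvector in that cone (Krein & Rutman, 1948). The span of the exponentials is dense, so there is a CM function $\psi$ with
$$B\psi=\Lambda\psi,\qquad\psi(0)=1,$$
where $\Lambda$ is the spectral radius. For $\lambda>0$ we have $\Lambda>1$, because $G>1$ on $[0,1]$.

Let $\varrho(\lambda)$ be the second largest modulus among the eigenvalues of $B$, counted with multiplicity. It is continuous in $\lambda$, and it is the spectral radius of $B$ modulo $\psi$. The identity $(P\varphi)'=aP\varphi'$ gives $\varrho(0)\le a$. Let $\lambda_*$ be the first $\lambda\in(0,1)$ with $\varrho(\lambda)=1$, or put $\lambda_*=1$ if there is none.

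For $0<\lambda<\lambda_*$, the operator $I-B$ is invertible, and $h=\sum_nB^n1$ modulo $\psi$. By Lemma 8,
$$B^n1\wedge\psi=\Lambda^{-n}(B\otimes B)^n(1\wedge\psi)=(x-y)R_n(x,y),$$
with $R_n$ CM. Consequently,
$$h\wedge\psi=(x-y)\sum_nR_n\in\mathcal C.\tag{11}$$

**Lemma 9:** *$Z(\lambda)\to-\infty$ as $\lambda\uparrow\lambda_*$.*

**Proof:** We begin with an identity. Suppose that $v\not\equiv0$, $v\wedge\psi\in\mathcal C$ and $v(\xi)=0$ for some $\xi\ge0$. Setting $y=\xi$ shows that $v(q)=(q-\xi)R(q)$ with $R$ CM. Put $\phi=GR$, which is strictly decreasing. Since $a\xi+bX-\xi=b(X-\xi)$,
$$E[G(X)v(X)]=\frac{Bv(\xi)}b-\Delta,\qquad \Delta=E\big[(X-\xi)\big(\phi(a\xi+bX)-\phi(X)\big)\big]>0.\tag{12}$$
Here $\Delta>0$ because $a\xi+bX$ lies strictly between $\xi$ and $X$ whenever $X\ne\xi$.

*Case 1: $\lambda_*<1$.* At $\lambda_*$, the eigenvalue $\Lambda>1$ is simple and isolated. So $\psi$ and each $R_n$ are continuous in $\lambda$ there.

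We first show that $h$ has a pole at $\lambda_*$. Suppose it does not. By (11) and Cauchy's estimate, $\sum_nR_n(-a\varepsilon,-a\varepsilon)$ stays bounded as $\lambda\uparrow\lambda_*$. Fatou's lemma then gives $R_n(-a\varepsilon,-a\varepsilon)\to0$ at $\lambda_*$.

Work at $\lambda_*$, and obtain $\chi$ by restricting the measure of $\psi$ to an interval. Both $\chi$ and $\psi-\chi$ are CM. By Lemma 8, $\Lambda^{-n}B^n1\wedge B^n\chi$ is thus bounded on $\Omega'\times\Omega'$ by $CR_n(-a\varepsilon,-a\varepsilon)$. One more application of $B\otimes B$ shows that this sequence tends to zero uniformly on $\Omega\times\Omega$.

Let $\ell\neq0$ be a left eigenfunctional of $B$ whose eigenvalue has modulus 1. Applying $\ell$ in $x$ and setting $y=0$ gives
$$\ell(1)\Lambda^{-n}B^n\chi(0)-\ell(\chi)\Lambda^{-n}B^n1(0)\to0.$$
We have $\ell(\psi)=0$, so taking $\chi=\psi$ gives $\ell(1)=0$. Also, $\Lambda^{-n}B^n1(0)\ge1$, since $1\ge\psi$ on $[0,1]$. Hence $\ell(\chi)=0$ for every such $\chi$.

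The entire function $\theta\mapsto\ell(e^{-\theta q})$ therefore vanishes on the support of the measure of $\psi$. By the eigenvalue equation, this support is preserved by $\theta\mapsto a(\theta+js)$ for every integer $j\ge0$. It thus contains positive numbers tending to zero, and the entire function vanishes identically. Differentiating in $\theta$ shows that $\ell$ annihilates all polynomials. This forces $\ell=0$, a contradiction.

So $h$ has a pole of some order $j\ge1$. Let $v=\lim_{\lambda\uparrow\lambda_*}(\lambda_*-\lambda)^jh$. Then $v\not\equiv0$, $Bv=v$ and $v\wedge\psi\in\mathcal C$. Integrating $Bv=v$ against the $P$-invariant law $\nu$ gives $\int(G-1)v\,d\nu=0$. Thus $v$ has a zero $\xi\in[0,1]$. By (12), $E[G(X)v(X)]<0$, and so $Z\to-\infty$.

*An atom at zero implies Case 1.* Let $\alpha=P[X=0]>0$, so that $m\ge\alpha$. Evaluating $B\psi=\Lambda\psi$ at zero gives $\Lambda\le G(0)$. Keeping only the first term of (10), we obtain
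$$R_{n+1}(0,0)\ge\frac{a\alpha^2G(0)^2}{\Lambda}R_n(0,0)\ge\frac{a\alpha^2}{1-\lambda}R_n(0,0).$$
Here $R_0(0,0)=-\psi'(0)>0$. Convergence in (11) therefore forces $\lambda_*\le1-a\alpha^2$.

*Case 2: $\lambda_*=1$.* There is now no atom at zero, so by hypothesis $cx\le P[X\le x]\le Cx$ on $[0,1]$.

Equation (11) with $y=0$ extends $h$ analytically to $[0,\infty)$. Both (11) and $h=1+Bh$ remain valid there. Integration against $\nu$ gives
$$\int(G-1)h\,d\nu=-1,\tag{13}$$
so $h$ is negative somewhere.

Suppose that $h$ were negative everywhere. By (11), $h/\psi$ is nondecreasing, so $-h=(-h/\psi)\psi$ would decrease to a finite limit. Letting $q\to\infty$ in $h=1+P(Gh)$ would then give $0=1$. Hence $h$ has a zero $\xi$. It is positive, because $h=(q-\xi)R$ is negative somewhere. Since $Bh(\xi)=-1$, equation (12) gives
$$Z=-1/b-\Delta.$$

It remains to show that $\Delta\to\infty$. Let $\mu$ be the measure of $R$, let $Y$ have law $\nu$, and define
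$$A(\theta)=E\big[(X-\xi)(e^{-\theta(a\xi+bX)}-e^{-\theta X})\big],\qquad A_0(\theta)=E[(\xi-Y)^+e^{-\theta Y}].$$
Both integrands are nonnegative. Expanding $G$ in (12) and (13) gives
$$\Delta=\int\sum_{j\ge0}\lambda^jA(\theta+js)\,\mu(d\theta),\qquad 1\le\int\sum_{j\ge0}\lambda^jA_0(\theta+js)\,\mu(d\theta).\tag{14}$$

Put $z(\theta)=\min(1,\xi,1/\theta)$. We claim that, with constants $c,C,\bar\theta$ independent of $\xi$,
$$A_0(\theta)\le C\xi z(\theta)^2\ \text{ for all }\theta\ge0,\qquad A(\theta)\ge c\xi z(\theta)\ \text{ for }\theta\ge\bar\theta.\tag{15}$$
For the first bound, $Y$ stochastically dominates $bX+abX'$, with $X'$ an independent copy of $X$. So $P[Y\le y]\le Cy^2$ and $Ee^{-\theta Y}\le C/\theta^2$.

For the second bound, suppose first that $\theta\xi\ge1$. The event $X\le1/(2\theta)$ has probability at least $c/\theta$, and on it the integrand is at least $c\xi$. Suppose next that $\theta\xi<1$. For a large fixed $C_1$, the event $2/\theta\le X\le C_1/\theta$ has probability at least $c/\theta$. On it, the integrand is at least $c/\theta$. So $A(\theta)\ge c/\theta^2\ge c\xi^2$, and (15) follows.

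Write $z_j=z(\theta+js)$. Then $z_j\ge z_0/(1+js)$, and $z_j\le1/(js)$ for $j\ge1$. For any positive integer $J\ge\bar\theta/s$,
$$\sum_{j\ge0}\lambda^jz_j^2\le Jz_0+\frac1{Js}\sum_{j\ge J}\lambda^jz_j\le\left[\frac{J}{\sum_{j\ge J}\lambda^j/(1+js)}+\frac1{Js}\right]\sum_{j\ge J}\lambda^jz_j.$$
By (14) and (15), $\Delta$ is at least a constant divided by the bracket. The series in the bracket diverges as $\lambda\uparrow1$, so $\liminf\Delta\ge cJs$. Since $J$ is arbitrary, $\Delta\to\infty$. *QED.*

We can now conclude. Lemma 4 gives $u(0)>u(d)$. Suppose that $u(t)\ge u(t+d)$ for all large $t$. By (9), for $\lambda<0$,
$$\int_0^\infty e^{\lambda t}[u(t)-u(t+d)]\,dt=(1-e^{-\lambda d})Z(\lambda)+e^{-\lambda d}\int_0^de^{\lambda t}u(t)\,dt.\tag{16}$$
Because $u$ is bounded, $Z$ has at most a simple pole at zero. The right side of (16) is therefore analytic at every point of $[0,\lambda_*)$.

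Landau's theorem states that the Laplace transform of an eventually nonnegative function is singular at its real abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). So the left side converges, and (16) holds, for all $0<\lambda<\lambda_*$. The left side is bounded below on this interval, because its integrand can be negative only on a fixed bounded set. By Lemma 9, the right side tends to $-\infty$. This contradiction proves the theorem. *QED.*
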